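# When One Boundary Output Identifies the Unforced Quasilinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for nonlinear diffusion contain a copy of the plant, so they presuppose that its material laws are known. We ask whether these laws are already encoded in the signal that the observer receives. We consider $c(z)z_t=(k(z)z_x)_x$ on an insulated interval, with no input and with the state measured at one end. The heat capacity $c$, the conductivity $k$ and the initial condition are all unknown. Within the class of real-analytic coefficients, the output of every nonconstant solution determines all three, up to explicit symmetries, provided that the third derivative of $c/k$ with respect to enthalpy is nonzero at the final temperature. In particular, $k$ is then determined up to a constant factor. When this derivative vanishes identically, a continuum of nonproportional conductivities share a nonconstant output. When $c=1$ is known, no condition on this derivative is needed to determine an analytic diffusivity up to a constant factor and one further real number. The main difficulty is that the Taylor coefficients of the material laws reach the output through sign-changing sums, whose cancellations we control by a 2-adic argument.

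## 1 Introduction

In many diffusion processes, including heat transport in plasmas and flow in porous media, the material laws depend on the state. Often these laws are poorly known, and the state is accessible only at the boundary.

In [1], Belhadjoudja and Morris designed a backstepping observer for an insulated quasilinear rod measured at one end, and estimated its region of attraction. In [2], they obtained a globally convergent observer. Both observers use the exact diffusivity. Uniqueness theorems for state-dependent laws are also available. In [3,4], a nonlinear diffusion coefficient is recovered from overspecified boundary data, but the body is driven through its boundary. In [5], both the conductivity and the heat capacity are determined, using the initial temperature and measurements at several points.

Coefficients and an unknown initial condition have been recovered together from a passive measurement in [6,7,8]. These works concern linear equations with space-dependent coefficients. For the semilinear equations of [9], a passive measurement gives the initial condition when the nonlinearity is known, and boundary inputs are used to recover both.

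This leads to a question about the system of [1]: can two different materials, started from initial conditions of our choosing, produce the same output? A count of unknowns suggests that they can, since one function of time must determine three functions. Moreover, nothing excites the system, and its state flattens exponentially fast.

We show that, for real-analytic coefficients, the answer is governed by one quantity: the third derivative $\Delta$ of $c/k$ with respect to enthalpy. If $\Delta$ is nonzero at the final temperature, every nonconstant solution is identifiable up to the transformations of Section 4 (Theorem 1). No smallness, monotonicity or genericity is required of the shape of the initial condition. For $c=1$, without any condition on $\Delta$, at most one further number can escape (Theorem 2). If $\Delta\equiv0$, such a loss does occur (Proposition 3). Theorem 1 also fails if the competing coefficients are only finitely differentiable (Proposition 4). These are uniqueness results; no stability estimate is claimed.

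The proof uses a large-time expansion of the kind introduced by Foias and Saut [10]. Each Taylor coefficient of the material laws either creates a resonant term, which no initial condition can imitate, or enters the output multiplied by an explicit rational number. We show that these numbers satisfy the required nonvanishing conditions by comparing the powers of two that they contain.

## 2 Notation

We write $\mathbb N^*$ for the positive integers, and $\mathscr H^{2+\theta}$, $\mathscr H^{2+\theta,1+\theta/2}$ for the usual Hölder spaces, with $\theta\in(0,1)$. For periodic functions, the norms $|\cdot|_{L^2}$, $|\cdot|_{H^l}$ and $|\cdot|_\infty$, and integrals without limits, are taken over one period. The symbol $\deg$ denotes the degree in the time variable, with $\deg0=-\infty$.

A *square* is the square of an integer. We denote by $v_2$ the 2-adic valuation on $\mathbb Q$, with $v_2(0)=+\infty$. A rational number is *odd* if its valuation is zero, and *even* if its valuation is at least one.

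## 3 System Description

Let $I\subset\mathbb R$ be an open interval. For $x\in[0,1]$ and $t\ge0$, consider

$$
\Sigma(c,k):\quad
\begin{cases}
c(z)z_t=(k(z)z_x)_x,\\
z_x(0,t)=z_x(1,t)=0,\\
z(x,0)=z_o(x),
\end{cases}
\qquad y(t):=z(1,t).
\tag{1}
$$

The main system of [1] is $\Sigma(1,\alpha)$, and the general form appears in [1, Remark 1].

**Assumption 1.** The functions $c,k:I\to\mathbb R_{>0}$ are real analytic. The function $z_o\in\mathscr H^{2+\theta}([0,1])$ takes its values in $I$, and $z_o'(0)=z_o'(1)=0$.

We extend solutions evenly across $x=0$ and $x=1$, which gives 2-periodic solutions on $\mathbb R$. The *final temperature* $\bar z\in I$ and the *enthalpy* $h$ are defined by

$$
h(s):=\int_{\bar z}^s c,\qquad \int_0^1h(z_o(x))\,dx=0.
\tag{2}
$$

The function $h(z)$ solves a quasilinear heat equation with diffusivity $(k/c)\circ h^{-1}$, and has zero mean at all times. The maximum principle, the existence theorem [11, Chapter V, Theorem 7.4], and the interior Hölder and Schauder estimates of [11] give the following standard facts.

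**Proposition 1.** *Under Assumption 1, system (1) has a unique solution in $\mathscr H^{2+\theta,1+\theta/2}_{loc}([0,1]\times[0,\infty))$. It stays in the range of $z_o$ and is smooth for $t>0$. For $t_0>0$, each of its derivatives is bounded on $\mathbb R\times[t_0,\infty)$ in terms of $t_0$, $c$, $k$ and any compact subinterval of $I$ containing that range.*

We compare two such systems. Objects attached to the second carry a tilde.

**Assumption 2.** The triples $(c,k,z_o)$ and $(\tilde c,\tilde k,\tilde z_o)$ satisfy Assumption 1 on the same interval $I$, and $z_o$ is not constant. For some $t_0>0$, the equality $y(t)=\tilde y(t)$ holds at infinitely many instants $t\ge t_0$.

This covers both an arbitrarily short observation window and periodic sampling. The quantity announced in the introduction is

$$
\Delta:=\Big(\frac1c\frac{d}{dz}\Big)^3\frac ck .
\tag{3}
$$

For $\Sigma(1,\alpha)$, it reduces to $(1/\alpha)'''$.

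## 4 Output-Preserving Transformations

Three transformations leave the output unchanged. The first is *scaling*: the systems $\Sigma(c,k)$ and $\Sigma(\rho c,\rho k)$ coincide for $\rho>0$.

The second is *folding*. For $p\in\mathbb N^*$, the function $z(1-p(1-x),t)$ solves $\Sigma(c,k/p^2)$ and has output $y$. We call an initial condition *folded* if its extension has period $2/p$ for some integer $p\ge2$.

The third is the *reciprocal transformation*, which is classical in nonlinear diffusion [12,13]. We check that it respects the boundary conditions and the output.

**Lemma 1.** *Suppose that $1+\beta h>0$ on $I$, and define*

$$
\phi(x,t):=1-\int_x^1\big(1+\beta h(z(s,t))\big)ds,\qquad z^\beta(\phi(x,t),t):=z(x,t).
\tag{4}
$$

*Then $z^\beta$ solves $\Sigma(c/(1+\beta h)^2,k)$, with output $y$ and enthalpy $h/(1+\beta h)$. Its initial condition is folded if and only if $z_o$ is.*

*Proof.* Let $J:=1+\beta h(z)$. We have $\phi_x=J>0$, $\phi_t=\beta kz_x$ and $\phi(1,t)=1$. Since $h(z)$ has zero mean, $\phi(0,t)=0$. Writing $X$ for the new space variable,

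$$
z_x=Jz^\beta_X,\qquad z_t=z^\beta_t+\beta kJ(z^\beta_X)^2,\qquad
(kz_x)_x=J^2(kz^\beta_X)_X+\beta ckJ(z^\beta_X)^2 .
$$

Hence $cz^\beta_t=J^2(kz^\beta_X)_X$, and the boundary conditions and the output are preserved. The derivative of $h/(1+\beta h)$ is the new heat capacity.

If $z_o$ has period $2/p$, then $h(z_o)$ has zero mean over that period. Thus $\phi(x+2/p,0)=\phi(x,0)+2/p$, and $z^\beta(\cdot,0)$ has period $2/p$. The converse follows from $(z^\beta)^{-\beta}=z$. ∎

## 5 Main Results

Our aim is to show that, under Assumption 2 and when $\Delta(\bar z)\neq0$, the two systems differ only by the transformations of Section 4. We first expand the solutions for large time, then establish the arithmetic facts, and finally compare the two expansions.

Given $m\in\mathbb N^*$ and $r\ne0$, to be chosen below, let

$$
\begin{gathered}
\lambda:=m^2\pi^2\frac{k(\bar z)}{c(\bar z)},\qquad \xi:=m\pi(1-x),\qquad\tau:=\lambda t,\\
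\eta:=\frac{h}{rc(\bar z)},\qquad u:=\eta(z),\qquad A(\eta(s)):=\frac1{rk(\bar z)}\int_{\bar z}^sk .
\end{gathered}
\tag{5}
$$

Then

$$
u_\tau=A(u)_{\xi\xi},\qquad A(s)=s+a_2s^2+a_3s^3+\cdots,\qquad A'>0.
\tag{6}
$$

The sensor is now at $\xi=0$. All solutions of (6) considered below are even in $\xi$, have zero mean, and are $2\pi L$-periodic for some $L\in\mathbb N^*$. For $u$, we may take for $L$ any multiple of $m$.

By Poincaré's inequality, $|u|_{L^2}$ decays exponentially. Proposition 1 and the inequality $|u|_{H^l}^2\le|u|_{L^2}|u|_{H^{2l}}$ then give one $\epsilon>0$ such that

$$
|u|_{H^l}\le C_le^{-\epsilon\tau}\qquad\forall l\ge 0,\ \forall\tau\ge1.
\tag{7}
$$

The first lemma uses the parameter argument of [14].

**Lemma 2.** *The output $y$ is real analytic on $(0,\infty)$.*

*Proof.* Fix $T>0$. The periodic functions in $\mathscr H^{2+\theta,1+\theta/2}(\mathbb R\times[0,T])$ form a Banach algebra, and $A$ is analytic near the range of $u$. Hence

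$$
(\omega,U)\mapsto\big(U_\tau-\omega A(U)_{\xi\xi},\ U(\cdot,0)-u(\cdot,0)\big)\in\mathscr H^{\theta,\theta/2}\times\mathscr H^{2+\theta}
$$

is analytic near $(1,u)$. Its derivative in $U$ at that point is invertible by linear Schauder theory. The implicit function theorem gives a zero $U$ that depends analytically on $\omega$. By uniqueness, $U(\xi,\tau)=u(\xi,\omega\tau)$. Thus $u(0,\omega T)$ is analytic near $\omega=1$. ∎

The next lemma is the Dirichlet-quotient argument of [15].

**Lemma 3.** *Let $u\ne\tilde u$ solve (6) with the same $A$ and $L$. Define*

$$
W:=\int_0^\xi(\tilde u-u),\qquad D:=\int_0^1A'(u+s(\tilde u-u))\,ds,\qquad\Lambda:=\frac{\int DW_\xi^2}{|W|_{L^2}^2}.
$$

*Then $W(\cdot,\tau)\neq0$ for all $\tau\geq0$, and*

$$
\frac{d}{d\tau}\ln|W|_{L^2}=-\Lambda,\qquad\Lambda(\tau_2)\le C\Lambda(\tau_1)\quad(1\le\tau_1\le\tau_2).
\tag{8}
$$

*The constant $C$ depends only on $A$, $L$ and a compact interval containing both ranges. In particular, $\tilde u-u$ cannot decay faster than every exponential.*

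*Proof.* The function $W$ is periodic, $W(\cdot,0)\ne0$, and $W_\tau=(DW_\xi)_\xi$. As long as $W\ne0$, integration by parts gives the first identity in (8) and

$$
\dot\Lambda=\frac{\int D_\tau W_\xi^2}{|W|_{L^2}^2}-2\frac{|W_\tau|_{L^2}^2}{|W|_{L^2}^2}+2\Lambda^2\le\Big|\frac{D_\tau}{D}\Big|_\infty\Lambda .
$$

Here we used $\int DW_\xi^2=-\int WW_\tau\le|W|_{L^2}|W_\tau|_{L^2}$. Thus $\Lambda$ cannot blow up in finite time, and $W$ never vanishes. By (6) and (7), $|D_\tau/D|_\infty$ is integrable on $[1,\infty)$, which gives the second part of (8). ∎

We say that $f(\xi,\tau)$ has the *expansion* $\sum_\nu e^{-\nu\tau}[f]_\nu$, with $\nu\in L^{-2}\mathbb N^*$, if:

- each $[f]_\nu$ is a finite linear combination of functions $\tau^j\cos\mu\xi$, where $j$ and $L\mu$ are nonnegative integers;
- for every $N$, we have $f-\sum_{\nu\le N}e^{-\nu\tau}[f]_\nu=O(e^{-N\tau})$ in every $H^l$.

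No convergence is asserted. Expansions are unique. They can be added, multiplied, differentiated in $\xi$, evaluated at $\xi=0$, and substituted into smooth functions vanishing at the origin.

If $e^{-\nu\tau}Q(\tau)\cos\mu\xi$ solves the heat equation with forcing $(e^{-\nu\tau}F(\tau)\cos\mu\xi)_{\xi\xi}$, then

$$
Q'+(\mu^2-\nu)Q=-\mu^2F .
\tag{9}
$$

For a polynomial $F$, this equation has a polynomial solution. If $\mu^2\ne\nu$, that solution is unique and $\deg Q\le\deg F$. The case $\mu^2=\nu$ is called *resonant*.

**Lemma 4.** *Every solution $u$ of (6) has an expansion, which can be differentiated termwise in $\tau$ any number of times. The $\cos\mu\xi$ components $Q$ of $[u]_\nu$ and $F$ of $[A(u)-u]_\nu$ satisfy (9).*

*Proof.* All estimates below hold in every $H^l$. Suppose that $u=U+O(e^{-\sigma\tau})$, where $\sigma\ge\epsilon$ and $U$ is a finite sum of the required form. By (7), this holds with $U=0$ and $\sigma=\epsilon$.

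Let $\sigma':=\sigma+\epsilon$, and let $T$ be a Taylor polynomial of $A(s)-s$ of sufficiently high degree. Since $T$ vanishes to second order,

$$A(u)-u=T(U)+O(e^{-\sigma'\tau}).$$

By (9), there is a finite sum $U_1$ with zero mean such that $(\partial_\tau-\partial_\xi^2)U_1=T(U)_{\xi\xi}$. Hence $u-U_1$ solves the heat equation with forcing $O(e^{-\sigma'\tau})$.

By Duhamel's formula, each Fourier coefficient of $u-U_1$ with $0<\mu^2<\sigma'$ equals $C_\mu e^{-\mu^2\tau}+O(e^{-\sigma'\tau})$. The remaining modes sum to $O(\tau e^{-\sigma'\tau})$. We may therefore replace $\sigma$ by $\sigma+\epsilon/2$, and iteration gives the expansion.

By (6), every time derivative of $u$ also has an expansion. Integration from $\tau$ to infinity identifies it with the termwise derivative, and (9) follows. ∎

Suppose that $z_o$ is not constant, and first take $m=r=1$ in (5). By Lemma 3 with $\tilde u=0$, the expansion of $u$ is not zero. Its first term is unforced, so (9) shows that it equals $re^{-m^2\tau}\cos m\xi$ for some $m\in\mathbb N^*$ and $r\neq0$. From now on we use these values in (5). Then $u$ is *normalized*, meaning that

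$$
[u]_\nu=0\quad(\nu<1),\qquad[u]_1=\cos\xi .
\tag{10}
$$

In particular, $y=\bar z+re^{-\lambda t}(1+o(1))$. When $m>1$, noninteger frequencies may occur. The next lemma shows that they do not affect the first term containing $\tau$.

**Lemma 5.** *Let $u$ be normalized. Then $\deg[u]_\nu\le0$ for $\nu<4$, and $\deg[u]_\nu\le1$ for $\nu\le7$. The coefficient of $\tau$ in $[u]_4$ is $\gamma\cos2\xi$, where*

$$
\gamma=\frac1{12}\Big(\frac1{A'}\Big)'''(0)=\frac{r^3c(\bar z)^2k(\bar z)}{12}\Delta(\bar z).
\tag{11}
$$

*Proof.* Say that a list $(\mu_1,\dots,\mu_d)$ of rationals with $|\mu_i|\ge1$ *represents* the monomial $\tau^je^{-\nu\tau}e^{\mathrm i\mu\xi}$ if $\sum\mu_i=\mu$, $\sum\mu_i^2=\nu$, and at least $j$ entries have modulus at least 2. We prove by induction on $\nu\le7$ that every monomial of $u$ is represented.

By concatenation of lists, every monomial of $A(u)-u$ with exponent $\nu$ is represented by a list with $d\ge2$. By (9), the nonresonant monomials of $u$ inherit these lists.

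For a resonant forcing monomial, we have $\sum_{i<l}\mu_i\mu_l=0$, which excludes $d=2$. If $d=3$, then after relabeling

$$\frac1{|\mu_1|}+\frac1{|\mu_2|}=\frac1{|\mu_3|}\le1 .$$

This gives $\mu_1^2+\mu_2^2\ge8$, which is also excluded. Hence $d\ge4$ and $\nu\ge4$. Moreover $j=0$, since otherwise $\mu^2=\nu=7$ with $\mu$ rational.

The resonant component of $[u]_\nu$ therefore has degree at most one, and at most zero if $\nu<4$. Its monomials are represented by the one-entry list $(\mu)$. This completes the induction. The degree bounds follow, as does the form of the coefficient of $\tau$ in $[u]_4$.

It remains to compute $\gamma$. Terms with $\nu<2$ are unforced, so their exponents are squares of rationals. Since 3 is not a sum of two such squares, terms with $1<\nu<2$ do not contribute to $[u]_3$. Hence (9) gives

$$
[u]_2=-a_2\cos2\xi,\qquad
[u]_3=\Big(\frac{3a_3}8-\frac{a_2^2}2\Big)\cos\xi+\Big(\frac{3a_2^2}2-\frac{3a_3}8\Big)\cos3\xi .
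$$

A resonant forcing monomial with $\nu=4$ has a list of four entries $\pm1$, so its factors have integer exponents. The resonant forcing is thus the $\cos2\xi$ coefficient of

$$
a_2\big(2[u]_1[u]_3+[u]_2^2\big)+3a_3[u]_1^2[u]_2+a_4[u]_1^4,
$$

namely $a_2^3-\frac32a_2a_3+\frac12a_4$. By (9),

$$\gamma=-4a_2^3+6a_2a_3-2a_4=\tfrac1{12}(1/A')'''(0).$$

The second equality in (11) follows from (5). ∎

The coefficient of $\tau e^{-4\tau}$ in $y-\bar z$ is $r\gamma$. Consequently, $\bar z$, $\lambda$, $r$ and $\gamma$ can all be read from the output.

We turn to the arithmetic part. For a positive nonsquare integer $\nu$ and a trigonometric polynomial $f=\sum_{\mu\in\mathbb Z}\hat f(\mu)e^{\mathrm i\mu\xi}$, define

$$
R_\nu f:=\sum_\mu\frac{\nu\hat f(\mu)}{\nu-\mu^2},\qquad
S_\nu(j):=R_\nu(\cos^j\xi)=\frac1{2^j}\sum_{i=0}^j\binom ji\frac{\nu}{\nu-(j-2i)^2}.
$$

Applying $R_\nu(f''+\nu f)=\nu f(0)$ to $f=\cos^j\xi$, we obtain

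$$
(j^2-\nu)S_\nu(j)=j(j-1)S_\nu(j-2)-\nu,\qquad S_\nu(0)=1,\quad S_\nu(1)=\frac\nu{\nu-1}.
\tag{12}
$$

**Lemma 6.** *Let $j\ge0$ have the same parity as $\nu$. All congruences in this statement are modulo 4.*

*(a) If $\nu\equiv0$ and $j\ge2$, then $v_2(S_\nu(j))\le-1$. If $\nu\equiv1$, then $v_2(S_\nu(j))\le-v_2(\nu-1)$.*

*(b) If $\nu\equiv2$, then $S_\nu(j)$ is odd for $j\equiv0$ and even for $j\equiv2$.*

*(c) If $\nu\equiv3$, then $2S_\nu(j)$ is odd for $j\equiv1$ and even for $j\equiv3$.*

*Proof.* For (a), let $j_0\in\{0,1\}$ have the parity of $\nu$. Put

$$
j_l:=j_0+2l,\qquad d_l:=j_l^2-\nu,\qquad H_l:=-\frac{d_lS_\nu(j_l)}\nu,\qquad T_l:=\frac{d_0\cdots d_{l-1}}{j_l!}.
$$

Then $H_0=T_0=1$, and (12) reads $T_lH_l=T_l+T_{l-1}H_{l-1}$. Every $d_l$ is divisible by 4, whereas $v_2(j_l!)\le2l-1$ for $l\ge1$. Thus $T_l$ is even for $l\geq1$, and $T_lH_l$ is odd. It follows that

$$
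\frac{S_\nu(j_l)}{S_\nu(j_0)}=T_lH_l\,\frac{j_l!}{d_1\cdots d_l}
$$

has negative valuation for $l\ge1$. The initial values in (12) give (a).

For (b) and (c), let $(s_j,\nu')$ be $(S_\nu(j),\nu/2)$ and $(2S_\nu(j),\nu)$, respectively. Then

$$
\frac{j^2-\nu}{2}s_j=\binom j2s_{j-2}-\nu' .
$$

The numbers $(j^2-\nu)/2$ and $\nu'$ are odd, and so is the first $s_j$. Since $\binom j2$ is even for $j\equiv0,1$ and odd for $j\equiv2,3$, both claims follow by induction. ∎

For $n\ge2$ and $j\in\{0,1,2\}$, let $f_j:=\cos^{n-j}\xi\,\cos^j2\xi$. When $n+3j$ is not a square, let $P_j:=R_{n+3j}f_j$. Explicitly,

$$
\begin{aligned}
P_0&=S_n(n),\\
P_1&=2S_{n+3}(n+1)-S_{n+3}(n-1),\\
P_2&=4S_{n+6}(n+2)-4S_{n+6}(n)+S_{n+6}(n-2).
\end{aligned}
\tag{13}
$$

**Lemma 7.** *Let $n\ge2$ be a nonsquare. Then $P_0=1$ if and only if $n=3$. Moreover, $P_0$ is odd when $n\equiv3\pmod4$.*

*Proof.* If $n\not\equiv3\pmod4$, Lemma 6 shows that $P_0$ is not odd. If $n=3$, then (12) gives $P_0=1$. For every nonsquare $n\ge5$, two applications of (12) give, with $s:=S_n(n-4)$,

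$$
P_0=\frac{(n-2)\big((n-3)s-2\big)}{(n-1)(n-4)},\qquad
P_0-1=\frac{(n-3)\big((n-2)s-n\big)}{(n-1)(n-4)}.
\tag{14}
$$

Let $n\equiv3\pmod4$ and $n\ge7$. We claim that $s$ is even. For $n=7$, we have $s=0$. For $n\ge11$, two more applications of (12) give

$$
\big((n-4)^2-n\big)s=\frac{n-7}{n-9}\Big((n-5)(n-6)S_n(n-8)-2n\Big).
$$

By Lemma 6(c), $v_2(S_n(n-8))\ge0$, so both factors on the right are even. The factor multiplying $s$ has valuation one, which proves the claim.

Now (14) yields $v_2(P_0-1)=v_2(n-3)-1$. This number is finite and positive, so $P_0$ is odd and different from 1. ∎

**Lemma 8.** *Let $n\ge3$, and suppose that none of $n$, $n+3$, $n+6$ is a square. Then $P_0$, $P_1$, $P_2$ are not all equal.*

*Proof.* We use (13) and Lemma 6 in five cases.

If $n\equiv0\pmod4$, then $v_2(P_0)\le-1$ and $v_2(P_1)\ge0$.

If $n\equiv1\pmod4$, then $v_2(P_0)\le-2$ and $v_2(P_2)\ge-1$.

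If $n\equiv3\pmod4$, then $P_1$ is even, while $P_0$ is odd by Lemma 7.

If $n\equiv6\pmod8$, then $P_0$ is even. By (12),

$$
P_1=\frac{(n^2+n+2)S_{n+3}(n-1)-2(n+3)}{(n-1)(n+2)}.
$$

Here $v_2(n^2+n+2)=2$ and $v_2(S_{n+3}(n-1))\le-3$. Hence $v_2(P_1)<0$.

Finally, let $n\equiv2\pmod8$, so that $n\ge10$. In (14), $s$ is even and $v_2(n-4)=1$. Hence $v_2(P_0)\ge v_2(n-2)$. By (12),

$$
P_2=(n-2)\,\frac{(n^3+4n^2+13n-6)S_{n+6}(n)-(3n-1)(n+6)}{n(n-1)(n^2+3n-2)}.
$$

The cubic is congruent to 4 modulo 8, while $v_2(S_{n+6}(n))\le-1$ and $v_2(n+6)\ge3$. The numerator of the fraction thus has valuation at most 1. Its denominator has valuation at least 4. Therefore $v_2(P_2)\le v_2(n-2)-3$. ∎

With these lemmas in hand, we compare two expansions.

**Proposition 2.** *Let $u$ and $\tilde u$ be normalized solutions of (6), with nonlinearities $A$ and $\tilde A$ and a common period. Let $G$ be smooth near 0, with $G(0)=G'(0)=0$. Suppose that $\tilde u(0,\cdot)-u(0,\cdot)$ and $G(u(0,\cdot))$ have the same expansion, and that one of the following holds:*

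*(i) $G''(0)=0$, and the constant $\gamma$ of $u$ is nonzero;*

*(ii) $G=0$ and $\tilde A'''(0)=A'''(0)$.*

*Then $G$ and $\tilde A-A$ have zero Taylor series at 0, and $\tilde u-u$ has zero expansion.*

*Proof.* Let $w:=\tilde u-u$ and $B:=\tilde A-A$. For large $\tau$,

$$
w_\tau-w_{\xi\xi}=\big(Ew+B(u)\big)_{\xi\xi},\qquad E:=\int_0^1\tilde A'(u+sw)\,ds-1 .
$$

Suppose that, for some $n\ge2$,

$$
B(s)=bs^n+O(s^{n+1}),\qquad G(s)=gs^n+O(s^{n+1}).
\tag{15}
$$

This is true for $n=2$. We show that $b=g=0$.

*Step 1: degree bounds.* Consider a product of $p$ factors, each equal to $u$ or $\tilde u$. In its coefficient with exponent $\nu\le p+6$, every factor has exponent at most 7. By Lemma 5, this coefficient has degree at most $(\nu-p)/3$. Hence $\deg[E]_\nu\le(\nu-1)/3$ for $\nu\le7$. Likewise, $[B(u)]_\nu$ and $[G(u)]_\nu$ have degree at most $(\nu-n)/3$ for $\nu\le n+6$. We claim that

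$$
\deg[w]_\nu\le\frac{\nu-n}3\qquad\forall\nu\le n+6 .
\tag{16}
$$

Assume this for all exponents below $\nu$. A nonzero term $[E]_{\nu'}[w]_{\nu-\nu'}$ then has $1\le\nu'\le6$, so

$$
\deg[Ew]_\nu\le\frac{\nu-n-1}3 .
\tag{17}
$$

By (9), all nonresonant components of $[w]_\nu$ satisfy (16). There is at most one resonant cosine component. The sum of all the components is the value of $[w]_\nu$ at $\xi=0$, which equals $[G(u(0,\cdot))]_\nu$ and satisfies the same bound. The resonant component therefore satisfies it too, and (16) follows by induction.

*Step 2: the terms of top degree.* Let $j\in\{0,1,2\}$ and $\nu=n+3j$. By Lemma 5, the coefficient of $\tau^j$ in $[u^n]_\nu$ arises from exactly $j$ factors with exponent 4 and $n-j$ factors with exponent 1. It equals $C_jf_j$, where $C_j:=\binom nj\gamma^j$ and $C_0=1$. Higher powers of $u$ do not contribute, and neither does $Ew$, by (17).

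In view of (16), the coefficient $W_j$ of $\tau^j$ in $[w]_\nu$ satisfies

$$
W_j''+\nu W_j=-bC_jf_j'',\qquad W_j(0)=gC_j .
\tag{18}
$$

Suppose that $C_j\ne0$ and $n>j$. If $\nu$ is not a square, it is not the square of a rational. Solving (18) in Fourier series gives

$$
g=b(P_j-1).
\tag{19}
$$

If $\nu=\mu^2$ with $\mu\in\mathbb N^*$, then (18) requires $b\hat f_j(\mu)=0$. The Fourier coefficients of $f_j$ are positive at all integers of modulus at most $n+j$ that have the parity of $n+j$. The integer $\mu$ is one of them. Hence $b=0$.

*Step 3: conclusion.* If $n=2$, then $g=0$ in both cases. Since $P_0\neq1$, (19) gives $b=0$.

Let $n\ge3$ in case (i). If $b\neq0$, Step 2 shows that none of $n$, $n+3$, $n+6$ is a square, and that $P_0=P_1=P_2$. This contradicts Lemma 8, so $b=0$. Since $n$ and $n+3$ are not both squares, (19) gives $g=0$.

In case (ii), we have $g=0$, and $b=0$ for $n=3$ by hypothesis. For $n\ge4$, Step 2 with $j=0$ and Lemma 7 give $b=0$.

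Thus (15) holds for every $n$. By (16), $[w]_\nu=0$ whenever $\nu<n$, so the expansion of $w$ vanishes. ∎

The identifiability theorems follow.

**Theorem 1.** *Let Assumption 2 hold, and suppose that $\Delta(\bar z)\ne0$. Then there exist $\rho>0$, a rational $q>0$, and $\beta\in\mathbb R$ with $1+\beta h>0$ on $I$, such that*

$$
\tilde k=\rho q^2k,\qquad\tilde c=\frac{\rho c}{(1+\beta h)^2}\qquad\text{on }I,
\tag{20}
$$

$$
\tilde z(1-qs,t)=z^\beta(1-s,t)\qquad\forall s\in\mathbb R,\ \forall t\ge0 .
\tag{21}
$$

*If neither initial condition is folded, then $q=1$. If $h(I)=\mathbb R$, then $\beta=0$. When both conditions hold, $(\tilde c,\tilde k)=\rho(c,k)$ and $\tilde z=z$.*

*Proof.* The outputs agree along a sequence tending to infinity. Indeed, if the instants in Assumption 2 are bounded, they accumulate in $(0,\infty)$, and Lemma 2 gives $y=\tilde y$.

The two final temperatures are therefore equal. Since $y=\bar z+re^{-\lambda t}(1+o(1))$, the function $\tilde z_o$ is not constant, and $(\tilde\lambda,\tilde r)=(\lambda,r)$. Take $L=m\tilde m$. A function of $\tau$ with a nonzero expansion has no large zeros, so $y-\tilde y$ has zero expansion.

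Both $\eta$ and $\tilde\eta$ vanish at $\bar z$, with derivative $1/r$. Choose $\beta$ so that $\eta_\beta:=\eta/(1+\beta h)$ and $\tilde\eta$ also have the same second derivative there. For large $t$, the solution $z$ takes its values in an interval around $\bar z$ on which $1+\beta h>0$. Lemma 1 defines $z^\beta$ for those times.

The solution $z^\beta$ has output $y$, and its coefficients agree with $c$ and $k$ at $\bar z$. It therefore has the same $\lambda$, $r$, $m$ and $\gamma$ as $z$, and $\gamma\ne0$ by (11). Denote its normalized form by $u^\beta=\eta_\beta(z^\beta)$, and the corresponding nonlinearity by $A^\beta$.

Apply Proposition 2(i) to $u^\beta$ and $\tilde u$, with $G:=\tilde\eta\circ\eta_\beta^{-1}-\mathrm{id}$. By analyticity, $G=0$ and $\tilde A=A^\beta$ near 0. With $\rho:=\tilde c(\bar z)/c(\bar z)$, this means that

$$
\tilde h\,(1+\beta h)=\rho h,\qquad\frac{\tilde k}{\tilde k(\bar z)}=\frac{k}{k(\bar z)}
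$$

near $\bar z$, and hence on $I$. At a zero of $1+\beta h$, the first identity would give $h=0$, which is impossible. Thus $1+\beta h>0$ on $I$, and $z^\beta$ is defined for all $t\ge0$. Differentiating the first identity and using $\tilde\lambda=\lambda$, we obtain (20) with $q:=m/\tilde m$.

Now $\tilde u$ and $u^\beta$ solve the same equation, and their difference has zero expansion. By Lemma 3 they coincide, which is (21).

Write $q=p/p'$ in lowest terms. By (21), $z^\beta(\cdot,0)$ has periods $2$ and $2/q$, hence period $2/p$. Similarly, $\tilde z_o$ has period $2/p'$. If neither $z_o$ nor $\tilde z_o$ is folded, Lemma 1 gives $p=p'=1$. Finally, if $h(I)=\mathbb R$, positivity of $1+\beta h$ forces $\beta=0$. ∎

**Theorem 2.** *Let Assumption 2 hold for $\Sigma(1,\alpha)$ and $\Sigma(1,\tilde\alpha)$. Suppose that*

$$
(1/\alpha)'''(\bar z)\ne0\qquad\text{or}\qquad\frac{\tilde\alpha''(\bar z)}{\tilde\alpha(\bar z)}=\frac{\alpha''(\bar z)}{\alpha(\bar z)} .
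$$

*Then $\tilde\alpha=q^2\alpha$ and $\tilde z(1-qs,t)=z(1-s,t)$ for a rational $q>0$. If neither initial condition is folded, then $\tilde\alpha=\alpha$ and $\tilde z=z$.*

*Proof.* Under the first condition, Theorem 1 applies, and $c=\tilde c=1$ forces $\rho=1$ and $\beta=0$.

Under the second, the first two paragraphs of the preceding proof remain valid. They give $\tilde\eta=\eta$, and show that $\tilde u(0,\cdot)-u(0,\cdot)$ has zero expansion. Since $A'''(0)=r^2\alpha''(\bar z)/\alpha(\bar z)$, Proposition 2(ii) applies. The rest of that proof is unchanged, with $\beta=0$. ∎

**Remark 1.** Suppose that the observer of [1] is built with an analytic trial diffusivity $\hat\alpha$ and arbitrary gains. If its output error vanishes on a time interval, its state solves $\Sigma(1,\hat\alpha)$ on that interval. For an analytic plant with a nonconstant state and $(1/\alpha)'''(\bar z)\ne0$, Theorem 2 then shows that both the trial model and the state estimate are correct, up to folding.

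## 6 Examples

The plasma model in [1] has $\alpha(z)=(z^2+\ell)^{5/4}$ with $\ell>0$. In this case,

$$
\Delta(z)=\frac{45}8\,z\,(6\ell-7z^2)(z^2+\ell)^{-17/4}.
$$

Thus the first condition of Theorem 2 holds whenever the mean of $z_o$ differs from $0$ and $\pm\sqrt{6\ell/7}$. This includes the simulation in [1], where $\ell=10^{-3}$ and $z_o=5+0.3\cos\pi x$.

For a power law $\alpha(z)=z^p$ on $I=(0,\infty)$, we have $\Delta=-p(p+1)(p+2)z^{-p-3}$. Every nonconstant solution is therefore identifiable up to folding, among analytic diffusivities, unless $p\in\{0,-1,-2\}$.

These three exponents are true exceptions, as the next proposition shows. It rests on a known explicit solution, which for $\delta>0$ is a rescaled slope of the "hairclip" solution of curve shortening; see [16] for separable solutions of this type. The relevant observation here is that its boundary value does not depend on $\delta$.

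**Proposition 3.** *Let $c,k$ be positive and analytic, with $\Delta\equiv0$, and let $\bar z\in I$. There is a continuum of pairwise nonproportional positive analytic conductivities $k_\delta$, including $k$, such that the systems $\Sigma(c,k_\delta)$ have solutions with one and the same nonconstant output, converging to $\bar z$.*

*Proof.* Let $h(s)=\int_{\bar z}^sc$. By (3), $c/k$ is a polynomial of degree at most two in $h$. Hence $k=k_{\delta_0}$ for some $a>0$ and $\beta,\delta_0\in\mathbb R$, where

$$
k_\delta:=\frac{ac}{(1-\beta h)^2+\delta h^2},\qquad\delta\ge\delta_0 .
$$

These functions are positive, analytic and distinct. They agree at $\bar z$, so no two are proportional.

For small $r>0$, let $R:=re^{-a\pi^2t}$, $\xi:=\pi(1-x)$, and

$$
V:=\frac{R\cos\xi}{\sqrt{M}},\qquad M:=1+\delta R^2\sin^2\xi .
$$

If $1+\delta_0r^2>0$, then $|V|\le r$ for all $\delta\ge\delta_0$. Direct differentiation gives

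$$
\frac{V_\xi}{1+\delta V^2}=-\frac{R\sin\xi}{\sqrt M},\qquad
\Big(\frac{V_\xi}{1+\delta V^2}\Big)_\xi=-\frac{R\cos\xi}{M^{3/2}}=\frac{V_t}{a\pi^2}.
$$

Thus $V$ solves (1) with unit heat capacity and conductivity $a/(1+\delta V^2)$. It has zero mean and output $R$.

By Lemma 1, the enthalpy $U:=V^\beta/(1+\beta V^\beta)$ of its reciprocal transform solves the insulated heat equation with diffusivity $a/((1-\beta U)^2+\delta U^2)$. For $r$ small, independently of $\delta$, the function $h^{-1}(U)$ is defined and solves $\Sigma(c,k_\delta)$. Its output is $h^{-1}(R/(1+\beta R))$, which does not depend on $\delta$. ∎

Analytic materials therefore fall into two classes. If $c/k$ is a polynomial of degree at most two in the enthalpy, there are unidentifiable nonconstant solutions at every final temperature. Otherwise, the zeros of $\Delta$ are isolated, and Theorem 1 applies to every nonconstant solution whose final temperature avoids them.

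The last example shows that Theorem 1 does not extend to the $\mathscr C^2$ coefficients allowed in [1].

**Proposition 4.** *Let $c,k$ be positive and analytic, let $\bar z\in I$, and let $N\ge2$ be an integer. There are positive $\tilde c,\tilde k\in\mathscr C^N(I)$, with $\tilde k/k$ nonconstant on every neighborhood of $\bar z$, such that $\Sigma(c,k)$ and $\Sigma(\tilde c,\tilde k)$ have solutions with the same nonconstant output, converging to $\bar z$.*

*Proof.* Use (5) with $m=r=1$, and fix a small $\epsilon_0>0$. For an integer $K\geq2$ and a unit vector $\omega\in\mathbb R^K$, let $u^\omega$ solve (6) with initial condition

$$\epsilon_0\cos\xi+\epsilon_1\sum_{i=1}^K\omega_i\cos i\xi,$$

where $\epsilon_1>0$ is small, depending on $K$. By (8), the $L^2$ distance between the primitives of two solutions is nonincreasing. Hence the Fourier coefficients of $u^\omega$ are continuous in $\omega$. Also, at $\tau=1$, the norm of the primitive of $u^\omega$ is at least half its value for $\epsilon_1=0$. Lemma 3 with $\tilde u=0$ then bounds the first exponent of $u^\omega$ by a number $\nu_0$ independent of $K$ and $\omega$.

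For each $T>1$, the Borsuk–Ulam theorem gives $\omega$ such that $u^\omega(\cdot,T)$ and $u^{-\omega}(\cdot,T)$ have the same coefficients of $\cos\xi,\dots,\cos(K-1)\xi$. For this pair, $\Lambda(T)\ge K^2\min D$. By (8), $\Lambda\ge\kappa K^2$ on $[1,T]$, where $\kappa>0$ is independent of $K$ and $T$.

Let $T\to\infty$ along a subsequence on which $\omega$ converges. We obtain distinct solutions $u^{\pm\omega}$ whose expansions agree below the exponent $\kappa K^2$. Choose $K$ so that $\kappa K^2>(N+2)\nu_0$.

Let $Y_\pm:=u^{\pm\omega}(0,\cdot)$. By Lemma 4, $Y_+'$ does not vanish for large $\tau$. The identity $G(Y_+)=Y_--Y_+$ thus defines a smooth function $G$ on one side of 0. Differentiating the expansions gives

$$G^{(i)}(s)=O(|s|^{N+2-i}),\qquad 0\le i\le N+1 .$$

The function $G$ does not vanish identically near 0, since Proposition 2(ii), after normalization, and Lemma 3 would then give $u^\omega=u^{-\omega}$. Extend $G$ by zero on the other side, and multiply it by a cutoff equal to one near 0. We obtain $G\in\mathscr C^{N+1}$, compactly supported in $\eta(I)$, with $|G'|<1$.

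Set

$$\tilde\eta:=(\mathrm{id}+G)\circ\eta,\qquad\tilde c:=c(\bar z)\tilde\eta',\qquad\tilde k:=k(\bar z)(A\circ\tilde\eta)' .$$

Then $\eta^{-1}(u^\omega)$ solves $\Sigma(c,k)$, and $\tilde\eta^{-1}(u^{-\omega})$ solves $\Sigma(\tilde c,\tilde k)$. Their outputs agree for large time, and hence for all time after shifting the time origin. Finally, $\tilde k=k$ on one side of $\bar z$, but on no full neighborhood of $\bar z$, because $A$ is injective. ∎

## 7 Conclusion and Research Perspectives

For analytic materials with $\Delta(\bar z)\ne0$, one unforced nonconstant boundary record determines the conductivity, the heat capacity and the state, up to scaling, folding and the reciprocal transformation. The condition on $\Delta$ is itself visible in the record, as a term $te^{-4\lambda t}$. It fails identically for the linear heat equation, so it is the nonlinearity that makes every such record informative.

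Several questions are not settled here. At an isolated zero of $\Delta$, Theorem 1 is silent and Theorem 2 leaves one number undetermined; higher resonances may decide these cases. Proposition 4 changes both coefficients, so it does not show that analyticity is needed when $c$ is known. Finally, our argument reads exponentially small terms and gives no robustness to noise. Stability estimates for finitely parametrized materials would be the next step towards an adaptive version of the observers in [1,2].
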